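# A Short Proof of the Generalization Bound for Support/Query Episodic Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-algorithms trained on support/query (S/Q) episodes obey a generalization bound of $O(1/\sqrt n)$ in the task number $n$, with no term for the inner-task sample size. This paper gives a short, self-contained proof of that theorem of Chen et al. (2020). Stability follows from a triangle inequality over the training steps. The high-probability bound then follows from exchanging one training episode with a fresh one, and Markov's inequality is the only tail inequality needed. The resulting bound is never larger than the explicit bound of the original proof, and its deviation term grows with half the exponent in the number of training steps.

## 1 Introduction

In few-shot learning, a task comes with only a handful of labeled samples. A *meta-algorithm* compensates by using many such tasks to choose an *inner-task algorithm*. Under the S/Q episodic strategy [19], used by MAML [10] and ProtoNet [17], each training step fits the support set of one task and updates the shared parameters using the error on its query set.

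Chen et al. [7, Theorem 4] proved that this strategy has generalization gap $O(\sqrt{\ln(1/\delta)/n}+1/n)$ with probability $1-\delta$, however small the support sets are. Their proof, the simplest earlier one we know, joins two classical arguments. The first [12] conditions on when a given task is first visited and solves a recursion for the expected distance between two runs. The second [4] bounds the mean of the gap and then calls on McDiarmid's inequality, which rests in turn on a martingale decomposition and Hoeffding's lemma.

We replace both arguments. The **two ideas of the proof** are as follows. First, give each training step an *influence*, the most that changing the episode at that step alone can change the final loss. If the influences sum to $B$, the stability is $B/n$, because a given task occupies a given step with probability $1/n$. Second, take the exchange of episodes that classically bounds the mean of the gap $F$, and carry it out with the weight $e^{\lambda F}$. It then bounds the whole moment generating function, so no separate concentration theorem is needed. Table 1 compares the routes.

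Table 1: Three routes to the theorem. The last column is the order of the deviation term for a loss in $[0,1]$, fixed confidence, and stability $B/n$.

| Route | Stability step | Probability step | Deviation |
|---|---|---|---|
| [7], following [4, 12] | First-visit conditioning and a recursion | Exchange, then McDiarmid's inequality | $(1+B)/\sqrt n$ |
| [12] combined with [8] | First-visit conditioning and a recursion | Many independent runs, exponential mechanism, exchange | $\sqrt{(1+B)/n}$ |
| This paper | Sum of influences | Exchange, then Markov's inequality | $\sqrt{(1+B)/n}$ |

Our contribution is the proof; the rates can also be obtained by combining published results. Appendices A and B contain the two arguments in full and rely on no cited result.

## 2 Related Work

Uniform stability was introduced by Bousquet and Elisseeff [4], and Maurer [15] carried it over to Baxter's model of meta-learning [3]. For S/Q training, [7] and [1] combine it with the analysis of stochastic gradient descent by Hardt, Recht and Singer [12]. Guan, Liu and Lu [11] refine the stability estimates and also treat nonsmooth convex losses.

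For the stability step, the one-step gradient estimates we use are those of [12], and so is the form of the constant we reach. Sensitivity to a single sampled index appears in [14, 20], where it controls the randomness of the algorithm. We truncate this sensitivity at the loss bound and sum it by a standard hybrid argument. The cruder stability bound $O(T/n)$ for $T$ steps, without smoothness, appears in [13].

For the probability step, the closest work is that of Feldman and Vondrák [8], to whom the rate in our Theorem 2 is due. Following [2, 18], they run the algorithm on many independent samples, select one run by a differentially private rule, and exchange a data point under that selection. We keep their exchange but apply it to a single exponentially weighted sample. Turning an exchange into a differential inequality for the moment generating function is Chatterjee's technique [6]. Other derivations of the same rate are reported in [9]. One reduces to the McDiarmid bound on blocks. Another, by Weinberger and Rakhlin, bounds the moment generating function using the second-moment theorem of [8]; we know it only through that report. Sharper rates, with considerably longer proofs, are given in [9, 5, 16].

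## 3 Preliminaries

**Episodes.** A task $\mathcal D$ is drawn from a task distribution $\tau$. Given $\mathcal D$, a support set $S^{tr}\sim\mathcal D^m$ and a query set $S^{ts}\sim\mathcal D^q$ are drawn independently. We call $S=(S^{tr},S^{ts})$ an *episode* and write $P$ for its law. The meta-sample is $\mathbf S=(S_1,\dots,S_n)\sim P^n$. We write $\mathbf S^{(i)}$ for $\mathbf S$ with $S_i$ replaced by another episode $S'$. All maps are assumed measurable.

A parameter $w\in\mathbb R^p$ specifies an inner-task algorithm $A_w$. For a loss $l$, the S/Q loss of an episode is

$$f(w,S)=\frac1q\sum_{z\in S^{ts}}l(A_w(S^{tr}),z).$$

Throughout, $0\le f\le M$ for some $M>0$. The S/Q training error and the transfer error are

$$\hat{\mathcal R}_{s/q}(A_w,\mathbf S)=\frac1n\sum_{i=1}^n f(w,S_i),\qquad \mathcal R(A_w,\tau)=\mathbb E_{\mathcal D\sim\tau}\,\mathbb E_{S^{tr}\sim\mathcal D^m}\,\mathbb E_{z\sim\mathcal D}\,l(A_w(S^{tr}),z).$$

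Given $\mathcal D$ and $S^{tr}$, each query point has law $\mathcal D$. Hence, as observed in [7],

$$\mathcal R(A_w,\tau)=\mathbb E_{S\sim P}f(w,S).\tag{1}$$

**Episodic training.** An episodic meta-algorithm $\mathbf A$ has fixed update maps $U_1,\dots,U_T$. It computes

$$w_t=U_t(w_{t-1},S_{i_t}),\qquad t=1,\dots,T,$$

and returns $\mathbf A(\mathbf S)=A_{w_T}$. Its randomness $(w_0,i_1,\dots,i_T)$ is independent of $\mathbf S$, and $\mathbb E_{\mathbf A}$ averages over it. Each $i_t$ is uniform on $\{1,\dots,n\}$. The indices may depend on one another, so both sampling with replacement and random reshuffling are covered.

**Assumption 1** (Smooth gradient training). *There are $\alpha,\eta,c>0$ such that every $f(\cdot,S)$ is $\eta$-Lipschitz with an $\alpha$-Lipschitz gradient, and $U_t(w,S)=w-\zeta_t\nabla_w f(w,S)$ with $0\le\zeta_t\le c/t$.*

The result to be proved is the following.

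**Theorem 1** (Chen et al. [7, Theorem 4]). *Under Assumption 1, for every $\tau$ and $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathbf S$,*

$$\mathbb E_{\mathbf A}[\mathcal R(\mathbf A(\mathbf S),\tau)]\le\mathbb E_{\mathbf A}[\hat{\mathcal R}_{s/q}(\mathbf A(\mathbf S),\mathbf S)]+O\Big(\sqrt{\frac{\ln(1/\delta)}{n}}+\frac1n\Big).$$

In [7, Appendix B], the hidden constant depends on $M,\alpha,\eta,c$ and grows as $T^{\alpha c/(1+\alpha c)}$. We treat this sublinear growth as part of what must be proved. The regularity hypotheses of [7] are worded in terms of the input, but their proof uses regularity in $w$, as in Assumption 1. Section 4.3 covers both readings.

## 4 Generalization Bound with S/Q Episodic Training

### 4.1 Generalization Bound via One Exchange

Let $h(\mathbf S,S)=\mathbb E_{\mathbf A}f(w_T,S)\in[0,M]$ be the average loss on an episode $S$ after training on $\mathbf S$. By (1), the gap in Theorem 1 is

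$$F(\mathbf S)=\mathbb E_{S'\sim P}\,h(\mathbf S,S')-\frac1n\sum_{i=1}^n h(\mathbf S,S_i).\tag{2}$$

**Definition 1** (Replace-one stability [4, 12]). *We call $\mathbf A$ $\gamma$-stable if $|h(\mathbf S,S)-h(\mathbf S^{(i)},S)|\le\gamma$ for all meta-samples $\mathbf S$, indices $i$ and episodes $S,S'$.*

**Theorem 2** (Generalization of stable meta-algorithms). *If $\mathbf A$ is $\gamma$-stable, then for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$F(\mathbf S)\le\gamma+\sqrt{2M\Big(2\gamma+\frac Mn\Big)\ln\frac1\delta}.$$

The proof is in Appendix A.

### 4.2 Stability via Step Influences

For any sequence of episodes $x=(x_1,\dots,x_T)$, let $W(x)$ be the final parameter when training starts at $w_0$ and step $t$ uses $x_t$.

**Definition 2** (Influence). *The influence $b_t$ of step $t$ is the supremum of $|f(W(x),S)-f(W(x'),S)|$ over all common starting points $w_0$, all episodes $S$, and all sequences $x,x'$ that agree outside position $t$. The total influence is $B=\sum_{t=1}^T b_t$.*

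**Theorem 3** (Stability of episodic training). *Every episodic meta-algorithm is $(B/n)$-stable, and $B\le MT$. Under Assumption 1, with $a=\alpha c$,*

$$B\le Mt_0+\frac{2\eta^2}{\alpha}\Big(\frac T{t_0}\Big)^{a}\qquad\text{for every }t_0>0.\tag{3}$$

*In particular,*

$$B\le\Big(1+\frac1a\Big)(2c\eta^2)^{\frac1{1+a}}(MT)^{\frac a{1+a}}.\tag{4}$$

The proof is in Appendix B.

### 4.3 Main Result

Taking $\gamma=B/n$ in Theorem 2 proves the following.

**Theorem 4** (Explicit bound for S/Q episodic training). *For every episodic meta-algorithm, every $\tau$ and every $\delta\in(0,1)$, with probability at least $1-\delta$ over $\mathbf S$,*

$$\mathbb E_{\mathbf A}[\mathcal R(\mathbf A(\mathbf S),\tau)]\le\mathbb E_{\mathbf A}[\hat{\mathcal R}_{s/q}(\mathbf A(\mathbf S),\mathbf S)]+\frac Bn+\sqrt{\frac{2M(M+2B)\ln(1/\delta)}{n}}.\tag{5}$$

*Here $B\le MT$ always, and $B$ satisfies (3) and (4) under Assumption 1.*

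Theorem 1 follows, and (4) gives the required dependence on $T$. The sizes $m$ and $q$ can enter only through the constants $M,\alpha,\eta$. Since $B\le MT$ uses no regularity, the stated order in $n$ and $\delta$ also holds under the literal wording of the hypotheses in [7].

**Comparison of constants.** The explicit bound produced by [7, Theorem 2 and inequality (17)] is

$$2\beta+(4n\beta+M)\sqrt{\frac{\ln(1/\delta)}{2n}},\qquad\beta=\frac{Mt_0}{n}+\frac{2\eta^2}{\alpha(n-1)}\Big(\frac T{t_0}\Big)^a,\tag{6}$$

for $t_0\in\{1,\dots,n\}$. Put $b=n\beta$. Then $b\ge M$, and $b\ge B$ by (3). Thus $B/n\le2\beta$ and

$$4M(M+2B)\le4M^2+8Mb\le(4b+M)^2.$$

So each error term in (5) is at most its counterpart in (6), for every $t_0$. We compare with inequality (17) of [7] because the prefactor in its optimized form (14) appears to be misprinted: it tends to zero as $\eta\to\infty$. The power of $T$ there agrees with (4).

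**Length of training.** With the other constants fixed, (6) tends to zero when $T=o(n^{(1+1/a)/2})$. The error terms in (5) tend to zero in the larger range $T=o(n^{1+1/a})$.

## 5 Leave-One-Out Training

The proof also applies to the leave-one-out strategy of [7, Section 5]. Take an episode to be a support set $S^{tr}=(z_1,\dots,z_m)$, let $0\le l\le M$, and use

$$f(w,S^{tr})=\frac1m\sum_{j=1}^m l(A_w(S^{tr\setminus j}),z_j),$$

where $S^{tr\setminus j}$ omits $z_j$. The mean of $f(w,\cdot)$ is the transfer error with $m-1$ support points. Suppose that deleting one support point changes the loss of every $A_w$, at every test point, by at most $\tilde\beta$. Then (1) becomes $\mathcal R(A_w,\tau)\le\mathbb E f(w,S^{tr})+\tilde\beta$. Theorems 2 and 3 do not use the form of $f$, so (5) holds for the leave-one-out training error with $\tilde\beta$ added on the right.

## 6 Conclusion

We have derived the generalization bound for S/Q episodic training from a sum of step influences and one exchange of episodes. The argument needs no martingale inequality and no conditioning on the training path, and it loses nothing against the explicit bound of the original proof.

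## A Proof of Theorem 2

*Proof.* Replacing $S_i$ changes the first term of (2) by at most $\gamma$, the $i$-th summand by at most $M$, and every other summand by at most $\gamma$. Hence

$$|F(\mathbf S)-F(\mathbf S^{(i)})|\le d:=2\gamma+M/n.$$

Draw $S'\sim P$ independently of $\mathbf S$. The pairs $(\mathbf S,S_i)$ and $(\mathbf S^{(i)},S')$ have the same law, so for $\lambda\ge0$,

$$
\begin{aligned}
\mathbb E\big[h(\mathbf S,S_i)\,e^{\lambda F(\mathbf S)}\big]
&=\mathbb E\big[h(\mathbf S^{(i)},S')\,e^{\lambda F(\mathbf S^{(i)})}\big]\\
&\ge\mathbb E\big[h(\mathbf S^{(i)},S')\,(1-\lambda d)\,e^{\lambda F(\mathbf S)}\big]\\
&\ge\mathbb E\big[\big(h(\mathbf S,S')-\gamma-\lambda Md\big)\,e^{\lambda F(\mathbf S)}\big].
\end{aligned}
$$

The second line uses $h\ge0$ and $e^{-\lambda d}\ge1-\lambda d$. The third uses stability and $h\le M$.

Let $\psi(\lambda)=\mathbb E\,e^{\lambda F(\mathbf S)}$, which is differentiable because $F$ is bounded. Averaging the display over $i$ and rearranging gives

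$$\psi'(\lambda)=\mathbb E\big[F(\mathbf S)\,e^{\lambda F(\mathbf S)}\big]\le(\gamma+\lambda Md)\,\psi(\lambda).$$

Since $\psi(0)=1$, we get $\ln\psi(\lambda)\le\gamma\lambda+Md\lambda^2/2$. For $u>0$, Markov's inequality with $\lambda=u/(Md)$ gives

$$\mathbb P[F(\mathbf S)>\gamma+u]\le e^{-\lambda(\gamma+u)}\psi(\lambda)\le e^{-u^2/(2Md)}.$$

Take $u=\sqrt{2Md\ln(1/\delta)}$. $\square$

## B Proof of Theorem 3

*Proof.* Fix $w_0,i_1,\dots,i_T$. The episode sequences $x$ and $x'$ read from $\mathbf S$ and $\mathbf S^{(i)}$ differ only at steps with $i_t=i$. Changing these entries one at a time gives

$$|f(W(x),S)-f(W(x'),S)|\le\sum_{t=1}^T b_t\,\mathbf 1\{i_t=i\}.$$

The right side has expectation $B/n$, which proves stability. Also $b_t\le M$, so $B\le MT$.

Now suppose Assumption 1 holds, and change the episode at step $t$ only. Gradients have norm at most $\eta$, so after that step the two parameters are at most $2\eta c/t$ apart. Each later step $s$ uses the same episode in both runs, and so multiplies their distance by at most $1+\alpha\zeta_s\le e^{a/s}$. Since $\sum_{s=t+1}^T1/s\le\ln(T/t)$ and $f$ is $\eta$-Lipschitz,

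$$b_t\le\min\{M,\;2c\eta^2\,T^a\,t^{-1-a}\}.$$

The right side is nonincreasing in $t>0$, so its sum over $t=1,\dots,T$ is at most its integral over $(0,\infty)$. For every $t_0>0$, therefore,

$$B\le\int_0^{t_0}M\,dt+\int_{t_0}^\infty 2c\eta^2\,T^a\,t^{-1-a}\,dt=Mt_0+\frac{2\eta^2}{\alpha}\Big(\frac T{t_0}\Big)^a.$$

This is (3). The choice $t_0=(2c\eta^2T^a/M)^{1/(1+a)}$ gives (4). $\square$
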